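# Limits of Linear Protocols for Robust Positive Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper studies how far the attenuation level in the robust positive consensus problem of Li, Tang and Li can be lowered. We consider positively stabilizable agents with scalar outputs and a scalar nonnegative disturbance, under state feedback and with internal stability. We first determine the exact limit of all linear protocols, of any order and with arbitrary time variation. We then prove a dichotomy. If the range of every input matrix is a coordinate subspace or a hyperplane, nonlinear protocols cannot pass this limit. For every other choice of nonzero input matrices, there are agents on which they pass it by an arbitrarily large factor, and three states and one input suffice. Finally, for one fixed agent with four states and two inputs, the linear limit is $1/\mathrm e$, while smooth nonlinear protocols achieve every positive level. Fewer states or inputs do not allow such an infinite gap.

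## 1 Introduction

Positive systems describe quantities such as concentrations and inventories, and their robust control is unusually tractable. The induced gains of a stable positive linear system are determined by its static gain, and static feedback that preserves positivity can be optimized by convex programming [2, 3, 4]. Li, Tang and Li [1] considered robustness for networks of heterogeneous positive agents. Their problem asks for output consensus on a prescribed pattern, nonnegative agent states, and an $L_2$ attenuation level $\gamma$. It admits nonlinear, time-varying and dynamic protocols. The solution in [1] is linear and rests on sufficient matrix inequalities. One may therefore ask how much a better linear design can gain, and whether the rest of the admitted class gains more.

The closest results suggest that linear designs should be enough. Without state constraints, nonlinear time-varying control does not improve the optimal $H_\infty$ level of a linear plant [5]. Naghnaeian and Voulgaris [6] reached the same conclusion for $\ell_\infty$ model matching with nonnegative inputs. They also showed that dynamic controllers do not improve on static ones when the closed loop must be internally positive. Recent designs under positivity or affine state constraints are linear as well [7, 8].

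On the other hand, nonlinear control is known to help for the peak-to-peak gain [9] and for uncertain plants [10]. In two-stage robust optimization with nonnegative decisions, affine policies can lose a factor that grows with the dimension [11]. We are not aware of an earlier example in which state positivity causes an unbounded loss in $L_2$ gain for known linear plants of fixed dimension.

We work under the assumptions of [1], with scalar outputs and a scalar disturbance. We also assume positive stabilizability and require a finite gain from the disturbance to the state. Both are implied by the conditions of [1, Theorem 1]. The contributions are as follows.

- The infimal level of linear protocols equals the largest, over the agents, of the least output integral needed to remove a unit impulse while the state stays nonnegative (Theorem 1).
- We determine exactly the input matrices for which linear protocols are always optimal. For all other nonzero input matrices, the worst-case loss is unbounded (Theorem 2). A three-state family shows an unbounded loss even without the requirement on the state gain (Corollary 1).
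- One agent with entries in $\{0,\pm1\}$ has linear limit $1/\mathrm e$ and nonlinear limit $0$, and its size is minimal (Theorem 3). Consequently, no finite system of polynomial matrix inequalities with rational coefficients characterizes solvability by linear protocols (Remark 1).

Section 2 collects preliminaries and Section 3 states the problem. The main results are proved in Section 4. Section 5 treats examples, and Section 6 concludes.

## 2 Preliminary

Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the all-one vector, and $a^\pm=\max\{\pm a,0\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_T$ for the norm of $L_2[0,T]$. For $S\subseteq\{1,\dots,n\}$, the *coordinate subspace* $\mathbb R^S$ consists of the vectors that vanish outside $S$. A *hyperplane* is a subspace of codimension one.

A square matrix is *Metzler* if its off-diagonal entries are nonnegative. For such a matrix $M$ and $t\ge0$, the matrix $\mathrm e^{Mt}$ is nonnegative and entrywise nondecreasing in $M$. If $M$ is also Hurwitz, then $-M^{-1}\ge0$, its principal submatrices are Hurwitz, and it has a diagonal Lyapunov matrix [12]. A Lipschitz vector field leaves $\mathbb R^n_+$ invariant if, for each $j$, its $j$th component is nonnegative on the face where the $j$th coordinate vanishes.

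Our nonlinear designs imitate a peak detector, which follows a fast signal upwards and then decays slowly. The following lemma bounds the gain of such a device.

**Lemma 1.** *Let $a_1>a_2>0$, let $m\ge0$ be locally absolutely continuous, and let $d,\varrho\ge0$ be locally square integrable. Suppose that at almost every time with $m>0$, either $\dot m\le-a_1m+d$ or $\dot m\le-a_2m+\varrho$. Then*
$$\|m\|_T\le\frac{\|d\|_T}{2\sqrt{a_2(a_1-a_2)}}+\frac{\|\varrho\|_T}{a_2}+\frac{m(0)}{\sqrt{2a_2}}.$$

**Proof.** In both cases $m\dot m\le-a_2m^2+\frac{d^2}{4(a_1-a_2)}+m\varrho$. Integration gives
$$\|m\|_T^2\le\frac{m(0)^2}{2a_2}+\frac{\|d\|_T^2}{4a_2(a_1-a_2)}+\frac{\|\varrho\|_T}{a_2}\|m\|_T.$$
For $P,Q\ge0$, the inequality $z^2\le P+Qz$ implies $z\le\sqrt P+Q$. ∎

## 3 Problem Formulation

Consider $N\ge2$ agents and a consensus pattern,
$$\dot x_i=A_ix_i+B_iu_i+D_id,\quad y_i=C_ix_i,\qquad \dot x_0=A_0x_0,\quad y_0=C_0x_0. \tag{1}$$
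Here $x_i\in\mathbb R^{n_i}$, $A_i$ is Metzler, and $B_i,C_i,D_i\ge0$. The outputs and the disturbance are scalar. The disturbance is nonnegative and locally essentially bounded, while $u_i$ may have either sign.

The agents communicate over an undirected graph with weights $a_{ij}(t)\in\{0,1\}$, which switches with a positive dwell time. A *protocol* has the form
$$u_i=f_i(t,x_j,\eta_j),\qquad \dot\eta_i=\varphi_i(t,x_j,\eta_j), \tag{2}$$
where $j$ ranges over agent $i$ and its current neighbors. The finite-dimensional states $\eta_i$ have prescribed initial values, and $f_i,\varphi_i$ are smooth on each closed dwell interval. The protocol is *linear* if $f_i,\varphi_i$ are linear in the states. Its coefficients may depend on time.

**Problem 1.** Given $\gamma>0$, find a protocol such that, for every nonnegative initial state of the agents, solutions exist for all $t\ge0$ and the following properties hold. The vector $x_0(0)\ge0$ and the constants $\kappa,\Gamma$ may depend on the initial state, but not on $d$.

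1) $x_i(t)\ge0$ for all $t\ge 0$.

2) $e_i=y_i-y_0$ tends to zero when $d\equiv0$.

3) $\int_0^\infty e_i^2\,dt\le\gamma^2\int_0^\infty d^2\,dt+\kappa$.

4) $\int_0^\infty\|x_i-x_i^\circ\|^2dt\le\Gamma^2\int_0^\infty d^2\,dt+\kappa$, where $x_i^\circ$ is the trajectory for $d\equiv0$.

Properties 1)–3) are those of [1]. Property 4) expresses internal stability, and no bound on $\Gamma$ is prescribed. Let $\gamma_{\rm all}$ be the infimum of the levels for which Problem 1 is solvable, and let $\gamma_{\rm lin}$ be the same infimum over linear protocols.

**Assumption 1.** $A_0$ is Metzler and its spectrum lies in the closed right half-plane.

**Assumption 2.** The graph is connected at all times.

**Assumption 3.** There are $X_i,U_i\ge0$ with $A_iX_i+B_iU_i=X_iA_0$ and $C_iX_i=C_0$.

**Assumption 4.** There are $K_i\le0$ such that $\bar A_i=A_i+B_iK_i$ is Metzler and Hurwitz.

Assumptions 1–3 come from [1]. The matrix inequalities of [1, Theorem 1] imply Assumption 4, with $K_i=-B_i^\top Q_i^{-1}$, and the protocol constructed there has property 4).

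Our examples use *exponential patterns*, meaning that $0\ne C_0\ge0$ and $C_0A_0=a_0C_0$ for some $a_0\ge0$. Constant consensus and the pattern simulated in [1] are of this type. For such a pattern, Assumptions 3 and 4 hold whenever
$$A_i\text{ is Hurwitz and }\ \sigma_i:=C_i(a_0I-A_i)^{-1}B_i\mathbf 1>0. \tag{3}$$
Indeed, take $K_i=0$, $U_i=\mathbf 1C_0/\sigma_i$ and $X_i=(a_0I-A_i)^{-1}B_iU_i$.

## 4 Main Result

We first reduce the problem to single agents. We then compute $\gamma_{\rm lin}$ and compare it with $\gamma_{\rm all}$. Assumptions 1–4 are in force in all lemmas.

### 4.1 Reduction to single agents

When one agent is fixed, we drop its index and study
$$\dot\xi=\bar A\xi+Bv+Dd. \tag{4}$$
Subscripts on $\xi$ denote coordinates. A *regulator of gain $\gamma$* is a smooth feedback from $\xi$ to $v$, possibly time-varying and dynamic with a fixed initial state, that has the following properties. For all $\xi(0)\ge0$ and $d\ge0$, the solution is global and nonnegative, it tends to zero if $d\equiv0$, and
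$$\|C\xi\|_T\le\gamma\|d\|_T+c,\qquad\|\xi\|_T\le\Gamma\|d\|_T+c.$$
Here and below, $c$ denotes a constant that may depend on $\xi(0)$. Neither $c$ nor $\Gamma$ depends on $d$ or $T$.

**Lemma 2.** *If each agent has a regulator of gain less than $\gamma$, then Problem 1 is solvable at level $\gamma$. The protocol is linear if the regulators are.*

**Proof.** We use the reference generator of [1] together with an undisturbed model of each agent:
$$\begin{aligned}
\dot w_i&=A_0w_i+\mu\textstyle\sum_ja_{ij}(t)(w_j-w_i),&& w_i(0)\ge0,\\
\dot z_i&=\bar A_iz_i+B_i(U_i-K_iX_i)w_i,&& z_i(0)=0,\\
u_i&=K_ix_i+(U_i-K_iX_i)w_i+v_i.
\end{aligned}$$
The average $x_0$ of the $w_i$ satisfies $\dot x_0=A_0x_0$. By [1, Lemma 2], under Assumptions 1 and 2 and for large $\mu$, each $w_i$ is nonnegative and $w_i-x_0$ decays exponentially. Hence $z_i\ge0$. Moreover,
$$\tfrac{d}{dt}(z_i-X_ix_0)=\bar A_i(z_i-X_ix_0)+B_i(U_i-K_iX_i)(w_i-x_0),$$
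so $C_iz_i-y_0$ decays exponentially.

The difference $\xi=x_i-z_i$ obeys (4) with $\xi(0)=x_i(0)\ge0$. Let the regulator compute $v_i$ from it. Since $z_i$ does not depend on $d$, properties 1)–4) follow. ∎

The values $w_i(0)\ge0$ are arbitrary, so the designs below can produce any pattern trajectory with $x_0(0)\ge0$. For the lower bounds, we use disturbances so large that the pattern becomes negligible.

Call a nonnegative solution of (4) with $d\equiv0$ and piecewise continuous $v$ a *path*.

**Lemma 3.** *Suppose a protocol has properties 1) and 3), and fix an agent and a disturbance $d\ge0$. There are nonnegative solutions $\xi^M$, $M>0$, of (4) with $\xi^M(0)=0$ such that, for every $T$,*
$$\limsup_{M\to\infty}\|C\xi^M\|_T\le\gamma\|d\|_T.$$
*If property 4) holds, then also $\limsup_{M\to\infty}\|\xi^M\|_T\le\Gamma\|d\|_T$. If the protocol is linear, then $\xi^M(t)\to\int_0^t\phi(t,s)d(s)\,ds$ locally uniformly, where $\phi$ is continuous and independent of $d$, and $\phi(\cdot,s)$ is a path starting from $D$ at time $s$.*

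**Proof.** Start all agents at zero, apply the disturbance $Md$, and set $\xi^M=x_i/M$. By causality, properties 3) and 4) also hold with all integrals taken over $[0,T]$. Divide them by $M^2$. The terms involving $y_0$, $x_i^\circ$ and $\kappa$ vanish in the limit.

For a linear protocol, variation of constants gives $\xi^M=x_i^\circ/M+\int_0^t\phi(t,s)d(s)\,ds$, where $\phi$ is the closed-loop impulse response from $d$ to $x_i$. The function $\phi(\cdot,s)$ solves (4) with $d\equiv0$, a piecewise continuous input, and $\phi(s,s)=D$. The limit is nonnegative for every $d\ge0$, so $\phi\ge0$. ∎

This proof does not use the graph. All lower bounds below therefore hold for centralized controllers too.

### 4.2 The limit of linear protocols

For $\xi^0\ge0$, define the *clearing cost*
$$J(\xi^0)=\inf\Big\{\int_0^\infty C\xi\,dt:\ \xi\text{ is a path},\ \xi(0)=\xi^0,\ \xi(t)\to0\Big\}.$$
It does not depend on $K$. Put $\ell=-C\bar A^{-1}\ge0$. The input $v=0$ shows that $0\le J(\xi^0)\le\ell\xi^0$. Paths can be added, scaled and concatenated. Thus $J$ is subadditive and positively homogeneous, and every path satisfies
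$$J(\xi(0))\le\int_0^TC\xi\,dt+J(\xi(T)). \tag{5}$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. Then $\gamma_{\rm lin}=\max_iJ_i(D_i)$.*

**Proof.** Suppose first that a linear protocol achieves level $\gamma$. Fix an agent and apply Lemma 3 with $d\equiv1$. The function $\xi(t)=\int_0^t\phi(t,s)\,ds$ satisfies $\|C\xi\|_T\le\gamma\sqrt T$ and $\|\xi\|_T\le\Gamma\sqrt T$. By (5),
$$J(D)\le\int_s^TC\phi(t,s)\,dt+\ell\phi(T,s).$$
Integrating over $s\in[0,T]$ yields $TJ(D)\le\gamma T+\ell\xi(T)$. The bound on $\|\xi\|_T$ shows that $\xi(T)$ is bounded along some sequence $T\to\infty$. Hence $J(D)\le\gamma$.

For the converse, we construct a linear regulator of any gain $\gamma>J(D)$. If $D=0$, take $v=0$. Otherwise choose a nearly optimal path from $D$, and switch its input off once the state is small. This gives a compactly supported input $v^*$ whose path $\phi$ satisfies
$$\int_0^\infty C\phi\,dt=\ell D+\ell B\int_0^\infty v^*dt<\gamma. \tag{6}$$

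Since $\mathrm e^{\bar At}B\ge0$, increasing $v^*$ keeps $\phi$ nonnegative. We first increase $v^*$ to a continuous compactly supported function, changing its integral arbitrarily little. Then $\mathrm e^tv^*(t)$ is a continuous function of $\mathrm e^{-t}\in[0,1]$, and we approximate it uniformly from above by a polynomial. We may thus assume that $v^*(t)=H\mathrm e^{Ft}G$ with $F$ Hurwitz, while $\phi\ge0$ and (6) still hold.

Choose a row vector $L$ with $LD=1$, and let $\rho(t)=1-\mathrm e^{-ht}$ with $h>0$. Consider
$$v=H\zeta,\qquad\zeta=\eta+\rho GL\xi,\qquad\dot\eta=F\zeta-\dot\rho GL\xi-\rho GL(\bar A\xi+Bv),\qquad\eta(0)=0.$$
This is a form of disturbance feedback (cf. [13]), since it gives $\dot\zeta=F\zeta+G\rho d$ and $\zeta(0)=0$. Consequently,
$$\xi(t)=\mathrm e^{\bar At}\xi(0)+\int_0^t\phi(t-s)\rho(s)d(s)\,ds+\int_0^t\mathrm e^{\bar A(t-s)}D\,\mathrm e^{-hs}d(s)\,ds.$$
All three terms are nonnegative. Also, $\int_0^T\mathrm e^{-hs}d(s)\,ds\le\|d\|_T/\sqrt{2h}$. By Young's inequality, this is a regulator of gain $\int_0^\infty C\phi\,dt+O(h^{-1/2})$. Take $h$ large and apply Lemma 2. ∎

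The next lemma shows that the state can be moved along $\operatorname{im}B$ at no cost. The case $\beta\ne0$ is needed only for Theorem 3.

**Lemma 4.** *Let $\xi^0,\xi^1,\beta\ge0$ with $\beta\in\operatorname{im}B$. If $\xi^1-\xi^0-\bar A\beta\in\operatorname{im}B$, then $J(\xi^0)\le C\beta+J(\xi^1)$.*

**Proof.** The function $J$ is upper semicontinuous on the orthant. Indeed, for $0<\epsilon<1$, every $\xi'\ge0$ close enough to $\xi$ satisfies $\xi'\ge(1-\epsilon)\xi$. Hence $J(\xi')\le J(\xi)+\ell(\xi'-(1-\epsilon)\xi)$.

Let $b=B\mathbf 1$ and let $S$ be its support, so that $\operatorname{im}B\subseteq\mathbb R^S$. Suppose first that $\beta=0$. On $[0,\tau]$, apply a constant input with $Bv=(\xi^1+\epsilon b-\xi^0)/\tau$. Uniformly for $0\le t\le\tau\le1$,
$$\xi(t)=(1-t/\tau)\xi^0+(t/\tau)(\xi^1+\epsilon b)+O(t).$$
For small $\tau$, the coordinates in $S$ are therefore nonnegative. The other coordinates form a positive system driven by them, so $\xi$ is a path. Use (5), let $\tau\to0$, and then let $\epsilon\to0$.

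For general $\beta$, the first case gives $J(\xi^0)\le J(\xi^0+\beta/\tau)$. Starting from $\xi^0+\beta/\tau$, apply $v=0$ for time $\tau$. This costs $C\beta+O(\tau)$ and ends at
$$\xi^0+\beta/\tau+\bar A\beta+\Delta\ge0,\qquad\Delta=O(\tau).$$
The vector $\xi^1+\epsilon b+\Delta$ differs from this endpoint by an element of $\operatorname{im}B$. It agrees with the endpoint outside $S$, and it is positive on $S$ for small $\tau$. The first case now gives $J(\xi^0)\le C\beta+O(\tau)+J(\xi^1+\epsilon b+\Delta)$. Take the same limits. ∎

### 4.3 Nonlinear design and the dichotomy

We need a lower bound valid for all protocols, and a way to build nonlinear regulators.

**Lemma 5.** *Fix an agent. If a row vector $\pi$ and a number $\lambda\ge0$ satisfy $\pi B=0$ and $C+\pi\bar A\ge\lambda\pi$, then $\gamma_{\rm all}\ge\pi D$.*

**Proof.** Let level $\gamma$ be achieved, and apply Lemma 3 with $d(t)=\mathrm e^{-\lambda t}(1-t/T)^+$. The function $z=\pi\xi^M$ satisfies $\pi Dd\le C\xi^M+\dot z-\lambda z$. Multiply by $d$ and integrate by parts, using $z(0)=d(T)=0$:
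$$\pi D\|d\|_T^2\le\int_0^Td\,C\xi^Mdt+\frac1T\int_0^T\mathrm e^{-\lambda t}z\,dt.$$
We have $\|\mathrm e^{-\lambda t}\|_T\le\sqrt2\|\mathrm e^{-\lambda t}\|_{T/2}\le2\sqrt2\|d\|_T$. Letting $M\to\infty$ thus gives $\pi D\le\gamma+2\sqrt2\|\pi\|\Gamma/T$. Let $T\to\infty$. ∎

**Lemma 6.** *Let $\chi:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $\chi(0)=0$ and $\chi(\mathbb R^n_+)\subseteq\mathbb R^n_+$. Assume that, for all $\xi$ and $v$,*
$$r(\xi):=\xi-\chi(\xi)\in\operatorname{im}B,\qquad\chi(\xi+Bv)=\chi(\xi).$$
*Suppose there are constants $\gamma_0,c_1$ such that every nonnegative solution of (4) with $d\ge0$ satisfies*
$$\|C\xi\|_T\le\gamma_0\|d\|_T+c_1\|r\|_T+c,\qquad\|\xi\|_T\le c_1(\|d\|_T+\|r\|_T)+c, \tag{7}$$
*where $c$ depends only on $\xi(0)$. Then there is a regulator of every gain greater than $\gamma_0$.*

**Proof.** Let $B^\dagger$ be the pseudoinverse of $B$, and let $h>0$. Mollify the Lipschitz function $-hB^\dagger r(\xi)$ at a scale proportional to $\mathrm e^{-t}$, so that each entry changes by at most $\mathrm e^{-t}/2$. Then add $\mathrm e^{-t}\mathbf 1/2$. The resulting feedback is smooth in $(t,\xi)$ and globally Lipschitz in $\xi$. The closed loop is
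$$\dot\xi=(\bar A-hI)\xi+h\chi(\xi)+Dd+B\omega,\qquad0\le\omega\le\mathrm e^{-t}\mathbf 1,$$
and it leaves the orthant invariant.

Since $\chi$ is Lipschitz and constant along $\operatorname{im}B$, the norm of $\frac d{dt}\chi(\xi)$ is at most a fixed multiple of $\|\bar A\xi+Dd\|$. Therefore
$$\|\dot r+hr-B\omega\|\le c_2(\|\xi\|+d)$$
with $c_2$ independent of $h$. It follows that $\|r\|_T\le\frac{c_2}h(\|\xi\|_T+\|d\|_T)+c$. For large $h$, the second inequality in (7) turns this into $\|r\|_T\le O(1/h)\|d\|_T+c$. By (7), the output gain is at most $\gamma_0+O(1/h)$ and the state gain is finite. If $d\equiv0$, then $\xi$ and $\dot\xi$ are square integrable, so $\xi\to0$. ∎

We can now state the dichotomy.

**Theorem 2.** *Let $B_1,\dots,B_N$ be nonnegative matrices.*

*(a) If every $\operatorname{im}B_i$ is a coordinate subspace or a hyperplane, then $\gamma_{\rm all}=\gamma_{\rm lin}$ for all data satisfying Assumptions 1–4.*

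*(b) Suppose all $B_i$ are nonzero and some $\operatorname{im}B_i$ is of neither type. Fix an exponential pattern and graphs satisfying Assumptions 1 and 2. For every $k\ge2$, there are Metzler $A_i$ and nonnegative $C_i,D_i$ satisfying Assumptions 3 and 4 such that*
$$\gamma_{\rm lin}\ge\frac14,\qquad\gamma_{\rm all}\le\frac1{2\sqrt{k-1}}.$$

**Proof of (a).** By Theorem 1, it suffices to show that an agent of either type satisfies
$$J(D)\le\gamma_{\rm all}. \tag{8}$$

Suppose $\operatorname{im}B=\mathbb R^S$. Let $E$ be the complement of $S$, and let $P$ be the orthogonal projection onto $\mathbb R^S$. Define $\pi_S=0$ and $\pi_E=-C_E\bar A_{EE}^{-1}\ge0$. Then $C+\pi\bar A$ vanishes on $E$ and is nonnegative on $S$. Lemma 5 with $\lambda=0$ gives $\pi D\le\gamma_{\rm all}$.

The feedback $Bv=-hP\xi$ produces a decaying path from $D$. Its integral $\bar\xi$ satisfies
$$0\le\bar\xi\le-\bar A^{-1}D,\qquad hP\bar\xi=D+\bar A\bar\xi.$$
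Thus $P\bar\xi\to0$ as $h\to\infty$, and $C\bar\xi-\pi D=(C+\pi\bar A)P\bar\xi\to0$. This proves (8).

Suppose next that $\operatorname{im}B=\ker\nu$ for a nonzero row vector $\nu$. If $\nu D=0$, Lemma 4 gives $J(D)=0$. Otherwise choose the sign so that $\nu D>0$, and consider the linear program
$$\alpha=\min\{C\xi:\ \xi\ge0,\ \nu\xi\ge0,\ \nu\bar A\xi\le-1\}.$$
The function $\nu\mathrm e^{\bar At}D$ starts positive and tends to zero, so at some time it is positive with negative derivative. Hence there is a feasible point with $\nu\xi>0$. By duality, $C+\alpha\nu\bar A\ge\alpha'\nu$ for some $\alpha'\ge0$. If $\alpha>0$, Lemma 5 with $\pi=\alpha\nu$ and $\lambda=\alpha'/\alpha$ gives $\alpha\nu D\le\gamma_{\rm all}$. For $\alpha=0$ this inequality is trivial.

By convexity, there is a feasible $\xi^*$ with $\nu\xi^*>0$ and $C\xi^*\le\alpha+\epsilon$. Put $a=-\nu\bar A\xi^*/\nu\xi^*\ge1/\nu\xi^*$. Since $(\bar A+aI)\xi^*\in\ker\nu$, the function $\mathrm e^{-at}\xi^*$ is a path. Its cost is at most $(\alpha+\epsilon)\nu\xi^*$. Lemma 4 yields
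$$J(D)\le\frac{\nu D}{\nu\xi^*}J(\xi^*)\le(\alpha+\epsilon)\nu D,$$
which proves (8).

**Proof of (b).** Fix an agent of neither type. Give every other agent the data $A_j=-I$, $C_j=\mathbf 1^\top$ and $D_j=0$. These satisfy (3), and $v=0$ is a regulator of gain zero for them.

*Step 1: choice of coordinates.* The polyhedral cone $\operatorname{im}B\cap\mathbb R^n_+$ spans $\operatorname{im}B$, which is not a coordinate subspace. It therefore has an extreme ray, generated by a vector $\beta$ whose support $S$ has at least two elements. Extremality implies $\operatorname{im}B\cap\mathbb R^S=\mathbb R\beta$. After positively scaling and renumbering the coordinates, $\beta$ is the indicator vector of $S$ and $1,2\in S$.

If $|S|\ge3$, number the coordinates so that $3\in S$. If $|S|=2$, the space $\operatorname{im}B+\mathbb R^S$ has dimension $\operatorname{rank}B+1<n$. In this case let the third axis be one that this space does not contain. With $R=S\cup\{3\}$ and $\theta=\beta_3\in\{0,1\}$, both cases give
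$$\operatorname{im}B\cap\mathbb R^R=\mathbb R\beta. \tag{9}$$

*Step 2: the agent.* Define $A$ and $D$ by
$$(A\xi+Dd)_j=\begin{cases}-(2k-\theta(k-1))\xi_1+d,&j=1,\\ (1-\theta)k\xi_1-\xi_3+\theta d,&j=3,\\ (k-1)\xi_3-k\xi_j,&j\in R\setminus\{1,3\},\\ -\xi_j,&j\notin R.\end{cases}$$
Let $q=\sum_{j\notin R}\xi_j$ and $C\xi=\xi_3+Wq$, where $W>0$ is chosen in Step 3. The matrix $A$ is Metzler. After reordering it is triangular with negative diagonal. Condition (3) holds because the input reaches $\xi_3$ either directly or through $\xi_1$. We take $K=0$.

The linear functionals
$$p=\xi_3-\theta\xi_1,\qquad g=p+\xi_1-\xi_2$$
vanish on $\beta$, and $p(D)=0$, $g(D)=1$. Whenever $Bv\in\mathbb R\beta$, substitution gives
$$\dot g=-kg+d,\qquad\dot p=-p+k\xi_1. \tag{10}$$

*Step 3: the linear bound.* By (9), there are linear functionals $\hat g,\hat p$ that agree with $g,p$ on $\mathbb R^R$ and vanish on $\operatorname{im}B$. The subspace $\mathbb R^R$ is $A$-invariant. Hence every path satisfies
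$$\dot{\hat g}=-k\hat g+O(q),\qquad\dot{\hat p}=-\hat p+k\xi_1+O(q),$$
$$\xi_1\ge\hat g-\hat p-O(q),\qquad\xi_3\ge\hat p-O(q).$$
The implied constants depend neither on $W$ nor on the path.

Consider a path of finite cost from $D$ to zero, and put $\bar q=\int_0^\infty q\,dt$. Then $\hat g(t)\ge\mathrm e^{-kt}-O(\bar q)$ and $\dot{\hat p}\ge-(k+1)\hat p+k\hat g-O(q)$. It follows that
$$\hat p(t)\ge\psi(t)-O(\bar q),\qquad\psi(t):=k\big(\mathrm e^{-kt}-\mathrm e^{-(k+1)t}\big). \tag{11}$$
At $t^*=-\ln(1-1/k)$ we have $\psi(t^*)=(1-1/k)^k\ge1/4$. On the other hand, $\dot{\hat p}\ge-\xi_3-O(q)$ and $\hat p\to0$. Integration over $[t^*,\infty)$ gives
$$\int_0^\infty\xi_3\,dt\ge\frac14-O(\bar q).$$
Choose $W$ larger than the implied constant. Then $J(D)\ge1/4$, and Theorem 1 applies.

*Step 4: the nonlinear design.* Use only inputs with $Bv\in\mathbb R\beta$. We apply Lemma 6 with input matrix $\beta$ and
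$$s=\min_{j\in S}\xi_j,\qquad\chi(\xi)=\xi-s\beta,\qquad r=s\beta.$$
Only (7) needs to be checked. Along a nonnegative solution, (10) bounds $g^-$ and $p^-$ by $c\mathrm e^{-t}$. The same bound holds for $q$, and for $|\xi_j-\xi_2|$ with $j\in R\setminus\{1,3\}$. We have $\xi_1-\xi_2=g-p$, and $\xi_1-\xi_3=-p$ if $3\in S$. Therefore
$$\xi_1\le s+(g-p)^++c\mathrm e^{-t}.$$

Let $m=\max\{g,p,0\}$. From $\xi_3=p+\theta\xi_1$ and $\xi_2=\xi_1+p-g$, we obtain
$$C\xi\le m+s+c\mathrm e^{-t},\qquad\|\xi\|\le c_3(m+s)+c\mathrm e^{-t}$$
for a fixed $c_3$. At almost every time with $m>0$, either $m=g$ and $\dot m=-km+d$, or $m=p\ge g$ and $\dot m\le-m+ks+c\mathrm e^{-t}$. Lemma 1 with $a_1=k$ and $a_2=1$ now gives (7) with $\gamma_0=1/(2\sqrt{k-1})$. Lemmas 6 and 2 finish the proof. ∎

### 4.4 An agent with an infinite gap

In Theorem 2(b), the agent changes with $k$. A second input lets the controller choose the decay rate of the peak detector, and then one agent suffices. Consider
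$$A=\begin{bmatrix}-1&0&0&0\\0&-1&0&0\\0&0&-1&0\\0&0&1&-1\end{bmatrix},\quad B=\begin{bmatrix}1&1\\1&0\\1&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}0\\0\\0\\1\end{bmatrix}^\top,\quad D=\begin{bmatrix}1\\0\\1\\0\end{bmatrix}. \tag{12}$$
This agent satisfies (3) for every exponential pattern.

**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(a) If at least one agent is (12), and every other agent is either (12) or has $J_i(D_i)=0$, then $\gamma_{\rm lin}=1/\mathrm e$ and $\gamma_{\rm all}=0$.*

*(b) If every agent has $n_i\le3$ or $\operatorname{rank}B_i\le1$, then $\gamma_{\rm all}=0$ implies $\gamma_{\rm lin}=0$.*

**Proof of (a).** Take $K=0$ for (12), and put $g=\xi_3-\xi_2$ and $p=\xi_3+\xi_4-\xi_1$. Their common kernel is $\operatorname{im}B$, and
$$\dot g=-g+d,\qquad\dot p=\xi_1-\xi_4=\xi_3-p. \tag{13}$$

On a path from $D$, we have $g=\mathrm e^{-t}$, $p(0)=0$ and $\xi_3\ge g$. Hence $p(t)\ge t\mathrm e^{-t}$. Also $\dot p\ge-\xi_4$, so a path that tends to zero costs at least $p(1)\ge1/\mathrm e$.

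This value is attained. The input $v=(0,-\mathrm e^{-t})^\top$ on $[0,1]$ gives $\xi=((1-t)\mathrm e^{-t},0,\mathrm e^{-t},0)^\top$ at no cost. Continuing with $v=0$ costs $1/\mathrm e$. By Theorem 1, $\gamma_{\rm lin}=1/\mathrm e$.

For the nonlinear design, fix $\epsilon\in(0,1)$ and set
$$m=\max\{g,(1-\epsilon)p,0\},\qquad\chi(\xi)=\big((m-p)^+,\ m-g,\ m,\ (p-m)^+\big)^\top.$$
This map is Lipschitz and nonnegative, and it vanishes at zero. It depends only on $(g,p)$ and preserves both. So it remains to check (7).

Along a nonnegative solution, (13) gives $g^-,p^-\le c\mathrm e^{-t}$. Since $p\le m/(1-\epsilon)$, we obtain
$$C\xi\le\frac\epsilon{1-\epsilon}m+\|r\|,\qquad\|\xi\|\le c_3m+\|r\|+c\mathrm e^{-t},$$
where $c_3$ depends only on $\epsilon$. At almost every time with $m>0$, either $m=g$ and $\dot m=-m+d$, or $m=(1-\epsilon)p$ and
$$\dot m=(1-\epsilon)(m+r_3)-m\le-\epsilon m+\|r\|.$$
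Lemma 1 with $a_1=1$ and $a_2=\epsilon$ gives (7) with
$$\gamma_0=\frac{\sqrt\epsilon}{2(1-\epsilon)^{3/2}}.$$
By Lemma 6, agent (12) has regulators of arbitrarily small gain. So do the agents with $J_i(D_i)=0$, by the proof of Theorem 1. Lemma 2 gives $\gamma_{\rm all}=0$.

**Proof of (b).** Let $\gamma_{\rm all}=0$. We must show that $J(D)=0$ for each agent. By (8), only the case $\operatorname{rank}B=1$ remains, so we may replace $B$ by the column $b=B\mathbf 1$. Put
$$\Psi_b(s)=C(sI-\bar A)^{-1}b,\qquad\Psi_D(s)=C(sI-\bar A)^{-1}D.$$
If $\Psi_b(0)=\ell b=0$, Lemma 5 with $\pi=\ell$ and $\lambda=0$ gives $J(D)\le\ell D=0$. Otherwise $\Psi_b(s)>0$ for all real $s\ge0$, because its impulse response is nonnegative and nonzero.

Let $Y$ and $Z$ be the distributions supported on $[0,\infty)$ with the rational Laplace transforms
$$\hat Y=(sI-\bar A)^{-1}b/\Psi_b,\qquad\hat Z=(sI-\bar A)^{-1}\big(D-b\,\Psi_D/\Psi_b\big).$$
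Then $CZ=0$, and every solution of (4) starting at zero satisfies $\xi=Z*d+Y*(C\xi)$.

Fix $T$ and a smooth $d\ge0$. Since $\gamma_{\rm all}=0$, Lemma 3 supplies nonnegative solutions with $\|C\xi\|_T\to0$. For these, $Y*(C\xi)\to0$ as distributions on $(-\infty,T)$. Hence $Z*d\ge0$. Letting $d$ approach the Dirac mass $\delta$ shows that $Z$ is a nonnegative measure. As $\hat Z$ is rational,
$$Z=Z_0\delta+Z_1(t),$$
where $Z_0\ge0$ is a vector and $Z_1\ge0$ is an exponential polynomial.

The Laplace transform of a nonnegative function is singular at its real abscissa of convergence, whenever that abscissa is finite [14, Chapter II, Theorem 5b]. Since $\hat Z$ has no pole on $[0,\infty)$, the function $Z_1$ decays exponentially.

Finally, $\dot Z-\bar AZ-D\delta$ is $b$ times a scalar distribution. Comparing its $\delta'$ part, its $\delta$ part and its regular part gives
$$Z_0\in\mathbb Rb,\qquad Z_1(0)-D-\bar AZ_0\in\mathbb Rb,\qquad\dot Z_1-\bar AZ_1\in\mathbb Rb.$$
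Thus $Z_1$ is a decaying path of zero cost. Lemma 4 gives $J(D)\le CZ_0+J(Z_1(0))=0$. ∎

**Remark 1.** The conditions of [1] cannot be refined into an exact test of the same kind for linear solvability of Problem 1. Consider any finite system of entrywise or semidefinite inequalities that are polynomial, with rational coefficients, in the data, in $\gamma$ and in finitely many unknowns. Evaluate it on copies of (12) with $A_0=0$ and $C_0=1$. By the Tarski–Seidenberg theorem, the feasible levels form a semialgebraic set defined over $\mathbb Q$. Its infimum, if finite, is algebraic, whereas $1/\mathrm e$ is transcendental.

**Remark 2.** The gaps also occur where [1, Theorem 1] applies. In our examples, take a diagonal $Q\succ0$ with $AQ+QA^\top\prec0$, scaled so that $A'=A+BB^\top Q^{-1}$ is Hurwitz. Replacing $A$ by $A'$ is a preliminary feedback. It preserves (3) and both limits. The inequalities of [1] become
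$$(A+\delta I)Q>0,\qquad AQ+QA^\top+\gamma^{-2}DD^\top+QC^\top CQ\prec0,$$
where $\delta$ is a scalar and $>0$ means nonnegative and nonzero. They hold for large $\delta$ and $\gamma$ once all $C_i$ are multiplied by a small common factor. That factor scales both limits equally.

## 5 Example

The linear bound in Theorem 3(a) uses property 4). We now show that an unbounded gap already follows from the three properties required in [1]. The smallest instance of the construction in Theorem 2(b) with $\theta=0$ is
$$\dot\xi_1=-2k\xi_1+v+d,\qquad\dot\xi_2=-k\xi_2+(k-1)\xi_3+v,\qquad\dot\xi_3=k\xi_1-\xi_3,\qquad y=\xi_3. \tag{14}$$
Its nonlinear regulator is a smoothed version of $v=-h\min\{\xi_1,\xi_2\}$.

One may read $\xi_1$ as a pollutant, $\xi_3$ as the damage it causes, and $\xi_2$ as an antidote released in response. A negative input removes pollutant and antidote in equal amounts. Under linear control, the response to each impulse must be nonnegative by itself, so each dose of pollutant can use only the antidote that it releases. The nonlinear law also uses antidote released by earlier doses.

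**Corollary 1.** *Let every agent be (14) with $k\ge2$, and take an exponential pattern and graphs satisfying Assumptions 1 and 2. Whether or not property 4) is required,*
$$\frac14\le\gamma_{\rm lin}\le\frac12,\qquad\frac1{4\sqrt k}\le\gamma_{\rm all}\le\frac1{2\sqrt{k-1}}.$$

**Proof.** The upper bounds follow from $J(D)\le\ell D=1/2$ and from Step 4 of Theorem 2. For the lower bounds, we use Lemma 3 without property 4). Here $p=C\xi$, and by (10) every nonnegative solution satisfies
$$\dot p\ge-(k+1)p+kg,\qquad\dot p\ge-p.$$

For a linear protocol, these inequalities give $C\phi(t,s)\ge\frac14\mathrm e^{-(t-s-t^*)}$ for $t\ge s+t^*$, as in (11). Hence $\liminf_{t\to\infty}\int_0^tC\phi(t,s)\,ds\ge1/4$. Taking $d\equiv1$ yields $\gamma\ge1/4$.

For an arbitrary protocol, take $d(t)=\psi(\tau-t)$ on $[0,\tau]$ and $d=0$ afterwards. Then $p(\tau)\ge(\psi*d)(\tau)=\|\psi\|_\tau^2$, and $p(t)\ge p(\tau)\mathrm e^{-(t-\tau)}$ for $t\ge\tau$. Lemma 3, with $T\to\infty$, gives $\gamma\ge\|\psi\|_\tau/\sqrt2$. Letting $\tau\to\infty$,
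$$\gamma^2\ge\frac12\int_0^\infty\psi^2dt=\frac k{4(k+1)(2k+1)}\ge\frac1{16k}.\qquad∎$$

For instance, at $k=10001$ no linear protocol achieves a level below $0.25$, while nonlinear protocols achieve every level above $0.005$.

The eight-agent example of [1] lies on the other side of the dichotomy. Each input there acts on a single coordinate, and the output depends only on that coordinate. The proof of Theorem 2(a) then has $\pi=0$, so $\gamma_{\rm lin}=\gamma_{\rm all}=0$.

## 6 Conclusion

For positively stabilizable agents with scalar outputs and a scalar disturbance, we have determined the best attenuation level of internally stable linear protocols for robust positive consensus. Nonlinear protocols cannot improve on it when each input range is a coordinate subspace or a hyperplane. For all other nonzero input matrices the improvement can be arbitrarily large, and with four states and two inputs it can be infinite. The designs use state measurements, exact models and high gain. A general formula for $\gamma_{\rm all}$, vector-valued signals and output feedback remain to be treated.
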